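\documentclass[letterpaper,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Imag}{Im}
\newenvironment{proofof}[1]{\par\smallskip\noindent{\it Proof of #1:}\ }{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf
On Polynomial-Type Lyapunov Functions of Optimal Order\\ for the Mean Stability of Switched Linear Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
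This paper gives a quantitative converse Lyapunov theorem for the $p$th
mean stability of discrete-time linear systems driven by independent and
identically distributed matrices. The exponent $p>0$ is real, and the
only assumption on the matrices is a finite $p$th moment. First we show
that a stable system has a Lyapunov function $P^{p/q}$, where $P$ is a
form whose degree $q$ is bounded in terms of $p$, the dimension, and the
stability margin $\epsilon$ alone. Then we show that the bound is optimal
up to a constant factor. In each fixed dimension $d\geq 2$, the
worst-case degree grows like $\epsilon^{-1}$ for $p<1$, like
$\epsilon^{-1}/\log(1/\epsilon)$ for $p=1$, and like $\epsilon^{-1/p}$ for
every $p>1$ other than the even integers, for which it is bounded.
Finally we obtain the same bounds for switching governed by a finite
Markov chain.
\end{abstract}

\section{Introduction}

This paper is concerned with the system
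\begin{equation}\label{eq:system}
\Sigma_\mu : x(k+1) = A_k x(k),
\end{equation}
where the $A_k$ are independent $d\times d$ random matrices with a common
distribution $\mu$. The system is called $p$th mean stable when
$E[\norm{x(k)}^p]$ decays exponentially. This happens exactly when the
$L^p$-norm joint spectral radius $\rho_{p,\mu}$ is less than
one~\cite{OM13}. A converse Lyapunov theorem promises a certificate for
this property, and it says more when the family containing the
certificate is small.

Ogura and Martin~\cite{OM} proved such a theorem for compactly supported
$\mu$ and integer $p$. They assumed that $p$ is even, or else that the
matrices preserve a proper cone and satisfy a positivity condition. For
even $p$ their Lyapunov function is a form of degree $p$, so one
finite-dimensional family serves all stable systems. They asked whether
the assumptions can be relaxed. Bare existence is known without either
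assumption, through the extremal norms of Protasov~\cite{Protasov} and
through sums of expectations over long matrix
products~\cite[Proposition~5.5]{OM14}. The finite-dimensional
constructions in \cite{OM14}, however, again need an even exponent or an
invariant cone.

We consider Lyapunov functions $V=P^{p/q}$, where $P$ is a positive
definite form of degree $q$. This family contains the functions of
\cite{OM} for even $p$, and it is a standard choice under arbitrary
switching~\cite{PJ,AKH}. Let $q_{d,p}(\epsilon)$ be the smallest bound on
the degree that suffices for every $\mu$ with a finite $p$th moment and
$\rho_{p,\mu}\leq 1-\epsilon$. We prove that, for fixed $d\geq2$ and
$p>0$, as $\epsilon\to0$,
\begin{equation}\label{eq:main}
q_{d,p}(\epsilon)\asymp
\begin{cases}
\epsilon^{-1}, & 0<p<1,\\
\epsilon^{-1}/\log(1/\epsilon), & p=1,\\
\epsilon^{-1/p}, & p>1,\ p\text{ not even},\\
1, & p\text{ even}.
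\end{cases}
\end{equation}
Thus both assumptions of \cite{OM} can be dropped at a known price, and
the even integers are the only exponents for which a bounded degree is
enough.

The closest earlier bounds come from the approximation of norms. For
$p\geq1$ the $p$th root of the function in \cite{OM14} is a norm, and
Barvinok's theorem~\cite{Barvinok} then gives the degree
$O(\epsilon^{-1}\log(1/\epsilon))$. Finer approximation is the subject of
Kro\'o's conjecture on homogeneous polynomials. It was studied for smooth
convex surfaces in \cite{BK,KS,Totik}, with Jackson-type estimates in
\cite{KS}, and was recently proved by Colbrook~\cite{Colbrook}, uniformly
over bounded classes of norms. Uniform convergence of this kind
corresponds to the degree $o(\epsilon^{-1})$.

No theorem on general norms can give \eqref{eq:main} for $p\neq1$. For
$p>1$, the $\ell_1$-norm stops that approach at
$\epsilon^{-1}/\log(1/\epsilon)$ (see Proposition~\ref{prop:lower}). For
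$p<1$, the function to be approximated need not be convex. We use instead
the fact that a Lyapunov function can be taken to be an average of the
functions $|f^\top x|^p$. The main new ingredients are the upper bounds
for $p\neq1$ and the lower bounds. The approximation step for $p=1$ uses
only convexity and is a quantitative statement of the type proved in
\cite{Colbrook}. We prove it to complete \eqref{eq:main} and claim no
priority for it.

The rest of the paper proceeds as follows. Section~\ref{sec:stability}
recalls mean stability, and Section~\ref{sec:converse} states the main
results. Section~\ref{sec:approx} proves the approximation theorem behind
the upper bound, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:markov} treats Markovian switching.

\subsection{Mathematical Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and
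$\norm{x}_p^p=\sum_i|x_i|^p$. A {\it form} is a real homogeneous
polynomial. The letter $C$ denotes positive constants that may change
from line to line and, unless stated otherwise, depend only on $d$ and
$p$. For $q\geq2$ we put
\begin{equation*}
\omega_p(q)=
\begin{cases}
1/q, & 0<p<1,\\
1/(q\log q), & p=1,\\
1/q^{p}, & p>1.
\end{cases}
\end{equation*}

An {\it $L^p$-gauge} is a function $N$ on $\R^d$, positive away from the
origin, such that
\begin{equation}\label{eq:gauge}
N(x)^p=\int|f^\top x|^p\,d\nu(f)
\end{equation}
for a finite measure $\nu$ on the unit sphere. One may equally use any
measure on $\R^d$ with $\int\norm{f}^p\,d\nu<\infty$, by normalizing $f$
and moving $\norm{f}^p$ into the measure. In particular, invertible
linear changes of variables preserve $L^p$-gauges. For $p\geq1$ every
$L^p$-gauge is a norm.

We will use four classical facts.
\begin{lemma}\label{lem:facts}
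\
\begin{enumerate}
\item\label{it:john} (John; see \cite{Ball}.) In suitable coordinates a
norm $N$ on $\R^d$ satisfies $\norm{x}\leq N(x)\leq\sqrt d\,\norm{x}$.
For every convex body $\Gamma\subset\R^d$ there are a point $\ell$ and a
centered ellipsoid $\mathcal E$ with
$\ell+\mathcal E\subset\Gamma\subset\ell+d\mathcal E$.

\item\label{it:cheb} (Chebyshev.) A polynomial of degree at most $m$ that
is bounded by $1$ for $\norm{v}\leq T$ is bounded by $(2\norm{v}/T)^m$
for $\norm{v}\geq T$.

\item\label{it:pw} (Paley--Wiener.) A bounded continuous function $g$ on
$\R^d$ with spectrum in the centered ball of radius $\Lambda$ extends to
an entire function with
$|g(z)|\leq e^{\Lambda\norm{\Imag z}}\sup_{\R^d}|g|$.

\item\label{it:cramer} A compact subset of a finite-dimensional vector
space contains a basis of its span in which all its elements have
coordinates in $[-1,1]$. (Maximize the determinant and apply Cramer's
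rule.)
\end{enumerate}
\end{lemma}

\section{Stability of Switched Linear Systems}\label{sec:stability}

From now on $p>0$ is real and $\mu$ is a distribution on $\R^{d\times d}$
with a finite $p$th moment. The matrices $A,A_0,A_1,\dotsc$ are
independent with distribution $\mu$. We put $X_0=I$ and
$X_k=A_{k-1}\dotsm A_0$.

\begin{definition}
The system $\Sigma_\mu$ is {\it $p$th mean stable} if there are
$K,\beta>0$ with $E[\norm{X_kx}^p]\leq Ke^{-\beta k}\norm{x}^p$ for all
$k$ and $x$. The {\it $p$-radius} of $\mu$ is
\begin{equation*}
\rho_{p,\mu}=\lim_{k\to\infty}E[\norm{X_k}^p]^{1/(pk)}.
\end{equation*}
\end{definition}

The limit exists by submultiplicativity. Since
$\norm{X}^p\leq C\sum_i\norm{Xe_i}^p$, stability is equivalent to
$\rho_{p,\mu}<1$. The next proposition is the summation argument of
\cite[Proposition~5.5]{OM14}, arranged so that the result is an
$L^p$-gauge.

\begin{proposition}\label{prop:gauge}
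For every $\gamma>\rho_{p,\mu}$ there is an $L^p$-gauge $N$ with
$E[N(Ax)^p]\leq\gamma^pN(x)^p$ for all $x$.
\end{proposition}
\begin{proof}
Let $N(x)^p=\sum_{k\geq0}\gamma^{-pk}E[\norm{X_kx}_p^p]$. This is of the
form \eqref{eq:gauge}, with $\nu$ a weighted sum of the distributions of
the rows of the $X_k$. The $p$th moment of $\nu$ is finite because
$\gamma>\rho_{p,\mu}$, and $N(x)\geq\norm{x}_p$. As $X_kA$ is distributed
like $X_{k+1}$, we have $E[N(Ax)^p]=\gamma^p(N(x)^p-\norm{x}_p^p)$.
\end{proof}

\section{Converse Lyapunov Theorem}\label{sec:converse}

We first fix the class of certificates.
\begin{definition}
Let $P$ be a positive definite form of degree $q\geq2$. We call
$V=P^{p/q}$ a {\it polynomial-type Lyapunov function of order $q$} for
$\Sigma_\mu$ if there is $\gamma\in(0,1)$ such that, for all $x\in\R^d$,
\begin{equation}\label{eq:lyap}
E[V(Ax)]\leq\gamma^pV(x).
\end{equation}
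\end{definition}

Such a $V$ is continuous, positive definite, and homogeneous of degree
$p$, so it is a Lyapunov function in the sense of \cite{OM}. Our main
results are the following two theorems.

\begin{theorem}\label{thm:upper}
For all $d\geq1$ and $p>0$ there is $C=C(d,p)$ with the following
property. Let $\mu$ have a finite $p$th moment, let $q\geq2$ be even, and
let
\begin{equation}\label{eq:rate}
\gamma>e^{C\omega_p(q)}\rho_{p,\mu}.
\end{equation}
Then \eqref{eq:lyap} holds with $V=P^{p/q}$ for some positive definite
form $P$ of degree $q$. If $p$ is even and $q=p$, then
$\gamma>\rho_{p,\mu}$ suffices. In particular, $\Sigma_\mu$ is $p$th mean
stable if and only if it has a polynomial-type Lyapunov function.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and suppose that $p>0$ is not an even integer. There is
$c=c(p)>0$ such that, for every integer $q\geq3$, some finitely supported
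$\mu$ with $\rho_{p,\mu}=1-c\,\omega_p(q)$ has no polynomial-type
Lyapunov function of order at most $q$.
\end{theorem}

\begin{corollary}
The relation \eqref{eq:main} holds for all $d\geq2$ and $p>0$, with
constants depending only on $d$ and $p$.
\end{corollary}
\begin{proof}
Since $e^\epsilon(1-\epsilon)<1$, Theorem~\ref{thm:upper} gives
$q_{d,p}(\epsilon)\leq q$ for every even $q$ with
$C\omega_p(q)\leq\epsilon$. It also gives $q_{d,p}(\epsilon)\leq p$ for
even $p$. For the other $p$, Theorem~\ref{thm:lower} gives
$q_{d,p}(\epsilon)>q$ whenever $q\geq3$ and $c\,\omega_p(q)\geq\epsilon$.
It remains to invert $\omega_p$.
\end{proof}

\begin{remark}
Replacing $P$ by $P^2+t\norm{x}^{2q}$ with a small $t>0$ doubles the order
and changes $\gamma$ arbitrarily little. So $V$ can be taken to be a
power of $(x^{\otimes q})^\top Hx^{\otimes q}$ with $H$ positive definite,
which is the shape found in \cite{OM}. For general $p$, however,
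\eqref{eq:lyap} is not a linear matrix inequality, and we make no claim
about the cost of finding $H$.
\end{remark}

Theorem~\ref{thm:upper} rests on the next proposition, which is proved in
Section~\ref{sec:approx}.

\begin{proposition}\label{prop:approx}
For every $L^p$-gauge $N$ on $\R^d$ and every even $q\geq2$ there is a
positive definite form $P$ of degree $q$ with
\begin{equation}\label{eq:approx}
\left|\log\frac{P(x)}{N(x)^q}\right|\leq C_0\,q\,\omega_p(q),\quad x\neq0,
\end{equation}
where $C_0$ depends only on $d$ and $p$.
\end{proposition}

\begin{proofof}{Theorem~\ref{thm:upper}}
Take $C=2C_0$ and $\gamma_0=\gamma e^{-C\omega_p(q)}>\rho_{p,\mu}$. Let
$N$ be given by Proposition~\ref{prop:gauge} for $\gamma_0$, and let $P$
be given by Proposition~\ref{prop:approx}. Then $V=P^{p/q}$ and $N^p$
agree within the factor $e^{pC_0\omega_p(q)}$, so
\begin{equation*}
E[V(Ax)]\leq e^{2pC_0\omega_p(q)}\gamma_0^pV(x)=\gamma^pV(x).
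\end{equation*}
If $p$ is even, then $N^p$ is itself a form of degree $p$.

If $\Sigma_\mu$ is stable, then \eqref{eq:rate} allows $\gamma<1$ for
large $q$. Conversely, \eqref{eq:lyap} gives
$E[V(X_kx)]\leq\gamma^{pk}V(x)$. This implies stability when $\gamma<1$,
because $V$ is comparable to $\norm{\cdot}^p$.
\end{proofof}

\section{Approximation of $L^p$-Gauges by Forms}\label{sec:approx}

This section proves Proposition~\ref{prop:approx}. The case $d=1$ is
trivial, so we assume $d\geq2$.

\subsection{The Case $p<1$}

Write $q=2n$ and $S=\{x:N(x)=1\}$. For unit vectors $f_1,\dotsc,f_n$ put
\begin{equation*}
L(x)=\prod_{i=1}^n|f_i^\top x|^p,\qquad L^*=\max_{z\in S}L(z).
\end{equation*}
The number $L^*$ is a positive continuous function of $(f_1,\dotsc,f_n)$.
Hence
\begin{equation}\label{eq:Pdef}
P(x)=\int (L^*)^{1-2/p}\prod_{i=1}^n(f_i^\top x)^2\,d\nu(f_1)\dotsm d\nu(f_n)
\end{equation}
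is a form of degree $q$. For $x\in S$ the measure
$d\nu_x=|f^\top x|^p\,d\nu$ is a probability measure, and
\begin{equation}\label{eq:Pexp}
P(x)=E_x\bigl[(L(x)/L^*)^{2/p-1}\bigr],
\end{equation}
where under $E_x$ the $f_i$ are independent with distribution $\nu_x$.

Thus $L$ is the likelihood of a sample from the model
$\{\nu_z\}_{z\in S}$, and $L^*/L(x)$ is a likelihood ratio statistic. The
next lemma bounds it independently of $n$ and $\nu$. Its proof follows
the usual peeling method for maximum likelihood estimators~\cite{WS,VW}.
The point is that the envelope needed by that method exists for every
$\nu$.

\begin{lemma}\label{lem:wilks}
For every $x\in S$, we have $L^*\leq CL(x)$ with probability at least
$1/2$ under $\nu_x^n$.
\end{lemma}
\begin{proof}
For $z\in S$ and $f^\top x\neq0$ put
\begin{equation*}
g_z(f)=\left|\frac{f^\top z}{f^\top x}\right|^{p/2}-1,\quad
s_z(f)=\frac{f^\top(zz^\top-xx^\top)f}{(f^\top x)^2}.
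\end{equation*}
Since $E_x[(1+g_z)^2]\leq N(z)^p=1$ and $\log(1+t)\leq t$,
\begin{equation}\label{eq:hellinger}
E_x[g_z]\leq-\tfrac12E_x[g_z^2],\quad
\log\frac{L(z)}{L(x)}\leq2\sum_{i}g_z(f_i).
\end{equation}
We have $s_z\geq-1$ and $g_z=\phi(s_z)$, where
$\phi(s)=\max(1+s,0)^{p/4}-1$ is monotone. For $s\geq-1$ the quantity
$|\phi(s)|$ is comparable to $\psi(|s|)$, with constants depending on
$p$. Here $\psi(t)=\min(t,t^{p/4})$ is increasing and subadditive.

The set $Z_r=\{z\in S:E_x[g_z^2]\leq r^2\}$ is compact by Fatou's lemma.
Apply Lemma~\ref{lem:facts}.\ref{it:cramer} to the matrices
$zz^\top-xx^\top$ with $z\in Z_r$. We get at most $d^2$ points
$z_j\in Z_r$ such that $|s_z|\leq\sum_j|s_{z_j}|$ for every $z\in Z_r$.
Therefore
\begin{equation*}
|g_z|\leq G:=C\sum_j|g_{z_j}|\ \ (z\in Z_r),\qquad E_x[G^2]\leq Cr^2.
\end{equation*}

We now use the maximal inequality for VC-subgraph classes
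\cite[Lemmas~2.6.15 and~2.6.18, Theorems~2.6.7 and~2.14.1]{VW}. It states
the following. Consider a pointwise measurable class of functions
$g=\phi\circ s$, where $\phi$ is a fixed monotone function and $s$ lies
in a linear space of dimension $D$. If all these functions satisfy
$|g|\leq G$, then, for an independent and identically distributed sample,
\begin{equation*}
E\Bigl[\sup_g\Bigl|\sum_{i=1}^n\bigl(g(f_i)-E[g]\bigr)\Bigr|\Bigr]
\leq C_D\sqrt{nE[G^2]}.
\end{equation*}
Our class is pointwise measurable because $g_z(f)$ is continuous in $z$.
Let $Y_k$ be the supremum above, taken over $z\in Z_r$ with
$r=2^k/\sqrt n$. Then $E_x[Y_k]\leq C_12^k$ with $C_1=C_1(d,p)$.

Fix an integer $k_0\geq0$ with $2^{k_0}\geq32C_1$. By Markov's inequality,
with probability at least
$1-\frac14-\sum_{k\geq k_0}4C_12^{-k}\geq\frac12$ we have
\begin{equation*}
Y_{k_0}\leq4C_12^{k_0},\qquad Y_{k+1}\leq4^k/2\ \text{ for all }k\geq k_0.
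\end{equation*}
Assume this event and let $z\in S$. If $nE_x[g_z^2]\leq4^{k_0}$, then
$\sum_ig_z(f_i)\leq Y_{k_0}$ by \eqref{eq:hellinger}. Otherwise
$4^k<nE_x[g_z^2]\leq4^{k+1}$ for some $k\geq k_0$, and
$\sum_ig_z(f_i)\leq Y_{k+1}-4^k/2\leq0$. In both cases
\eqref{eq:hellinger} gives $\log(L(z)/L(x))\leq8C_12^{k_0}$.
\end{proof}

\begin{proofof}{Proposition~\ref{prop:approx} for $p<1$}
By \eqref{eq:Pexp} and Lemma~\ref{lem:wilks},
$\frac12C^{1-2/p}\leq P\leq1$ on $S$. Since $q\omega_p(q)=1$, homogeneity
gives \eqref{eq:approx}.
\end{proofof}

\begin{remark}
For $p\leq1$ the form \eqref{eq:Pdef} also obeys an explicit bound. Let
$D=\binom{d+n-1}{n}$. Lemma~\ref{lem:facts}.\ref{it:cramer}, applied to
$\{z^{\otimes n}:z\in S\}$, gives at most $D$ points $z_j\in S$ with
$L^*\leq\sum_jL(z_j)$. Hence $E_x[L^*/L(x)]\leq D$, and Jensen's
inequality gives $P\geq D^{1-2/p}$ on $S$. So the factor in
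\eqref{eq:rate} may be replaced by $D^{(2-p)/(pq)}$. For $p=1$ this is
the factor in \cite{Barvinok}. It yields
$q_{d,p}(\epsilon)=O(d\,\epsilon^{-1}\log(1/\epsilon))$ for $p\leq 1$,
with a constant depending only on $p$.
\end{remark}

\subsection{Localization for $p\geq1$}

By Lemma~\ref{lem:facts}.\ref{it:john} we may assume
$\norm{x}\leq N(x)\leq\sqrt d\,\norm{x}$. Averaging \eqref{eq:gauge} over
the unit sphere then shows that $\nu$ has total mass at most $C$. For
bounded $q$ the form $\norm{x}^q$ satisfies \eqref{eq:approx}. So it
suffices to find, for all $q$ above a threshold depending on $d$ and $p$,
a form $P$ of degree $q$ with
\begin{equation}\label{eq:goal}
|P-N^q|\leq Cq\,\omega_p(q)N^q.
\end{equation}

We build $P$ from local pieces on hyperplanes, an approach that goes back
to \cite{BK}; see also \cite{Totik}. In the next two lemmas, constants
also depend on the integer $M$. The first is a localized version of
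Jackson's theorem.

\begin{lemma}\label{lem:jackson}
Let $M,m\geq1$ be integers, $T\geq1$, and $0<r\leq1$. If
$F\in C^M(\R^{d-1})$ vanishes for $\norm{v}\geq r$, then some polynomial
$R$ of degree at most $m$ satisfies
\begin{equation*}
|R(v)-F(v)|\leq C\,m^{-M}\norm{F}_{C^M}(1+\norm{v}/r)^{-M}
\end{equation*}
for $\norm{v}\leq T$, where $C=C(d,M,T)$.
\end{lemma}
\begin{proof}
Take a real Schwartz function $K$, even in each variable, whose Fourier
transform equals $1$ near the origin and vanishes outside the unit
$\ell_1$-ball. Substitute $v_i=T\cos t_i$ and put $\tilde F(t)=F(v)$. The
convolution of $\tilde F$ with $m^{d-1}K(mt)$ is a trigonometric
polynomial of total degree at most $m$, even in each variable. It is
therefore a polynomial $R(v)$ of degree at most $m$.

The kernel $K$ has integral $1$ and its other moments vanish. Taylor's
formula thus gives $|R-F|\leq Cm^{-M}\norm{F}_{C^M}$, which settles the
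range $\norm{v}\leq2r$. If $\norm{v}>2r$, then $t$ is at distance at
least $\norm{v}/(2T)$ from the support of $\tilde F$. The decay of $K$
gives $|R(v)|\leq C(m\norm{v})^{-M}\sup|F|$, and
$\sup|F|\leq Cr^M\norm{F}_{C^M}$ by Taylor's formula.
\end{proof}

Let $y$ be a unit vector. A {\it chart at $y$} is a linear functional
$\ell$ with $|\ell|\leq N$ and $\ell(y)\geq N(y)/2$. With it we associate
\begin{equation*}
H=\{z:\ell(z)=1\},\qquad b=y/\ell(y),
\end{equation*}
and the balls $B(t)=\{z\in H:\norm{z-b}\leq t\}$. Note that $N\geq1$ on
$H$ and $\norm{b}\leq N(b)\leq2$. We fix
\begin{equation*}
\kappa=24\sqrt d,\qquad T=\kappa^2.
\end{equation*}

\begin{lemma}\label{lem:glue}
Let $q$ be even, $1/q\leq r\leq1/(2\kappa)$, and $M\geq d$. Suppose that
for every unit vector $y$ there are a chart at $y$ and a polynomial $G$
on $H$ of degree at most $q/4$ such that
\begin{equation}\label{eq:local}
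\begin{aligned}
|G|&\leq C_2N^q &&\text{on }B(T),\\
|G-N^q|&\leq\delta N^q &&\text{on }B(\kappa r).
\end{aligned}
\end{equation}
Then some form $P$ of degree $q$ satisfies
\begin{equation*}
|P-N^q|\leq\bigl(\delta+CC_2(qr)^{-M}\bigr)N^q.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\theta_y(x)$ be the sine of the angle between the lines $\R x$ and
$\R y$. In any chart at $y$, a point $z=b+v\in H$ satisfies
\begin{equation}\label{eq:angles}
\theta_y(z)\leq\sqrt d\,\norm{v},\qquad
\theta_y(z)\leq2r\ \Rightarrow\ \norm{v}\leq\kappa r.
\end{equation}
The first claim holds because $\norm{z}\geq1/\sqrt d$. For the second,
write $v=\lambda y+v'$ with $v'\perp y$. From $\ell(v)=0$ we get
$|\lambda|\leq2\sqrt d\,\norm{v'}$. Hence
$\norm{v}\leq3\sqrt d\,\theta_y(z)\norm{z}\leq6\sqrt d\,r(2+\norm{v})$,
and $6\sqrt d\,r\leq1/2$.

Choose a maximal $r$-separated family of lines $\R y_j$ for the metric
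$\theta$, and write $\theta_j=\theta_{y_j}$. By comparing volumes, there
are at most $Cq^{d}$ lines, and
\begin{equation}\label{eq:packing}
\sum_j(1+\theta_j(x)/r)^{-d}\leq C.
\end{equation}
Take a standard smooth partition of unity $\{\varphi_j\}$ on the
projective space, viewed as functions on $\R^d\setminus\{0\}$. We require
that $\varphi_j$ is supported in $\{\theta_j\leq2r\}$ and that its
derivatives of order $k\leq M$ are bounded by $C(r\norm{x})^{-k}$.

Let $\ell_j,H_j,b_j,B_j,G_j$ be the data at $y_j$. On $H_j$ the function
$\varphi_j$ is supported in $B_j(\kappa r)$ and has $C^M$-norm at most
$Cr^{-M}$. Lemma~\ref{lem:jackson} and \eqref{eq:angles} give a
polynomial $R_j$ on $H_j$ of degree at most $q/4$ with
\begin{equation}\label{eq:Rj}
|R_j-\varphi_j|\leq C(qr)^{-M}(1+\theta_j/r)^{-d}\quad\text{on }B_j(T).
\end{equation}
Define a form of degree $q$ by
\begin{equation*}
P(x)=\sum_j\ell_j(x)^q\,(R_jG_j)\bigl(x/\ell_j(x)\bigr).
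\end{equation*}
By continuity it is enough to consider $x$ with all $\ell_j(x)\neq0$. Put
$z_j=x/\ell_j(x)=b_j+v_j$. Since $q$ is even,
\begin{equation}\label{eq:sum}
\frac{P(x)}{N(x)^q}-1=\sum_j\left(\frac{R_jG_j}{N^q}-\varphi_j\right)(z_j).
\end{equation}

If $\norm{v_j}\leq T$, then the $j$th term has modulus at most
$C_2|R_j-\varphi_j|(z_j)+\delta\varphi_j(x)$. By \eqref{eq:packing} and
\eqref{eq:Rj}, these terms contribute at most $\delta+CC_2(qr)^{-M}$.

If $\norm{v_j}>T$, then $\varphi_j(z_j)=0$. We have
$|G_j|\leq C_2(3\sqrt d)^q$ on $B_j(1)$ and $|R_j|\leq C$ on $B_j(T)$. So
Lemma~\ref{lem:facts}.\ref{it:cheb} gives
\begin{equation*}
|R_jG_j|(z_j)\leq CC_2(3\sqrt d)^q\norm{v_j}^{q/2}.
\end{equation*}
As $N(z_j)\geq\norm{v_j}/2$, the $j$th term has modulus at most
$CC_2(6\sqrt d/\kappa)^q=CC_24^{-q}$. These terms contribute at most
$CC_2q^d4^{-q}\leq CC_2(qr)^{-M}$.
\end{proof}

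\subsection{The Case $p>1$}

Here we remove the singularity of $|t|^p$ at the scale $1/q$, and we work
on patches much wider than $1/q$.

\begin{proofof}{Proposition~\ref{prop:approx} for $p>1$}
Put
\begin{equation*}
\alpha=\min(p,2),\quad r=q^{-1/\alpha},\quad\delta=q^{1-p}.
\end{equation*}
Fix $M\geq d$ with $M(1-1/\alpha)\geq p-1$, so that
$(qr)^{-M}\leq\delta$. Given $y$, choose a chart with $\ell(y)=N(y)$. All
derivatives below are taken along $H$, and their estimates hold on
$B(2\kappa r)$.

The function $W=N^p$ attains its minimum over $H$ at $b$, where it equals
$1$. By \eqref{eq:gauge} its derivative is H\"older continuous with
exponent $\alpha-1$ and constant $C$. Hence
\begin{equation*}
\norm{DW}\leq Cr^{\alpha-1},\qquad0\leq W-1\leq Cr^\alpha=C/q.
\end{equation*}
Fix a smooth $\chi\colon\R\to[0,1]$ that vanishes on $[-1,1]$ and equals
$1$ outside $[-2,2]$. Put
\begin{equation*}
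\tilde W(z)=\int|f^\top z|^p\chi(qf^\top z)\,d\nu(f).
\end{equation*}
The $k$th derivative of $|t|^p\chi(qt)$ is $O(|t|^{p-k})$ and vanishes
for $|t|\leq1/q$. Therefore, for $1\leq k\leq M$,
\begin{gather*}
|\tilde W-W|\leq Cq^{-p},\qquad\norm{D\tilde W-DW}\leq Cq^{1-p},\\
\norm{D^k\tilde W}\leq Cq^{(k-p)_+}.
\end{gather*}

Let $U=(q/p)\log\tilde W$ and $\beta_k=r^{-k}+\delta q^k$. Then
$|U|\leq C$ and
\begin{equation*}
\norm{DU}\leq Cq(r^{\alpha-1}+q^{1-p})=C\beta_1.
\end{equation*}
For $2\leq k\leq M$ we use the chain rule and the inequality
$\sum_i(k_i-p)_+\leq(\sum_ik_i-p)_+$. Since $q\leq r^{-2}$, this gives
\begin{equation*}
\norm{D^kU}\leq Cq^{1+(k-p)_+}\leq C(q+\delta q^k)\leq C\beta_k.
\end{equation*}
Also $\beta_j\beta_k\leq3\beta_{j+k}$, because $1/r\leq q$ and
$\delta\leq1$.

Let $\zeta$ be a cutoff that equals $1$ on $B(\kappa r)$, is supported in
$B(2\kappa r)$, and has $k$th derivatives $O(r^{-k})$. The estimates above
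show that $F=\zeta e^U$ satisfies $|F|\leq C$ and
$\norm{F}_{C^M}\leq C\beta_M$. Lemma~\ref{lem:jackson} gives a polynomial
$G$ of degree at most $q/4$ with
\begin{equation*}
|G-F|\leq Cq^{-M}\beta_M\leq C\delta\quad\text{on }B(T).
\end{equation*}
On $B(\kappa r)$ we have $F=N^q(\tilde W/W)^{q/p}=N^q(1+O(\delta))$. Since
$N\geq1$ on $H$, condition \eqref{eq:local} holds with $C_2=C$ and with
$C\delta$ in place of $\delta$. Lemma~\ref{lem:glue} now gives
\eqref{eq:goal}.
\end{proofof}

\subsection{The Case $p=1$}

Now $N$ may have corners. We choose the chart so that $N^q$ grows
exponentially in the directions in which it varies quickly. The rate
$1/\log q$ then arises as it does for polynomial approximation with the
weight $e^{-|t|}$~\cite{FGR}. Bandlimited functions are also a tool in
\cite{Colbrook}.

\begin{proofof}{Proposition~\ref{prop:approx} for $p=1$}
Put $r=\sqrt{\log q}/q$ and $M=d$, so that $(qr)^{-M}\leq1/\log q$. Given
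$y$, consider the convex body of linear functionals
\begin{equation*}
\Gamma=\{\xi:|\xi|\leq N,\ \xi(y)\geq(1-2\sqrt d\,\kappa r)N(y)\}.
\end{equation*}
For large $q$ all its elements are charts at $y$. By
Lemma~\ref{lem:facts}.\ref{it:john} there are $\ell\in\Gamma$ and an
invertible matrix $J$ such that the sublinear function
$\tau(x)=\max_{\xi\in\Gamma}\xi(x)-\ell(x)$ satisfies
\begin{equation*}
\norm{Jx}\leq\tau(x)\leq d\norm{Jx}.
\end{equation*}
We use the chart $\ell$. Then $1+\tau\leq N$ on $H$, and
\begin{equation}\label{eq:patch}
1+\tau=N\leq1+Cr\quad\text{on }B(\kappa r).
\end{equation}
Indeed, let $z\in B(\kappa r)$ and take $\xi$ with $|\xi|\leq N$ and
$\xi(z)=N(z)$. Then $\xi(b)\geq N(b)-2\sqrt d\,\kappa r$ and $N(b)\geq1$,
so $\xi\in\Gamma$. This proves the equality. The inequality follows from
$N(b)\leq(1-2\sqrt d\,\kappa r)^{-1}$.

On $B(T)$ we have $\tau\leq C$, so $\log(1+\tau)\geq\beta\tau$ there for
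some $\beta=\beta(d)\in(0,1]$. In terms of $s=\beta qJz$ this gives
\begin{equation}\label{eq:weight}
e^{\norm{s}}\leq N(z)^q,\quad z\in B(T).
\end{equation}
Put $\Lambda=\frac14\log q$ and $D=d/\beta$, and define on all of $\R^d$
\begin{equation*}
u(s)=\min\Bigl\{q\log\Bigl(1+\frac{\tau(J^{-1}s)}{\beta q}\Bigr),\ \frac{\Lambda}{D}\Bigr\}.
\end{equation*}
Then $e^{u(s)}\leq N(z)^q$ for $z\in H$. For large $q$ equality holds on
$B(\kappa r)$, by \eqref{eq:patch} and $qr=o(\Lambda)$. The function $u$
is $D$-Lipschitz with values in $[0,\Lambda/D]$. Hence
\begin{equation}\label{eq:umod}
|u(s-v/\Lambda)-u(s)|\leq\min\{D\norm{v}/\Lambda,\ \norm{v}^{1/2}\},
\end{equation}
where the second bound is the geometric mean of the first and
$\Lambda/D$.

Fix a probability density $K$ on $\R^d$ with spectrum in the unit ball
and $\int\norm{v}e^{\norm{v}^{1/2}}K(v)\,dv<\infty$. One can take a
multiple of
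$\prod_{i\leq d}\prod_{j\geq1}\operatorname{sinc}^2(cv_ij^{-3/2})$ with
small $c>0$, which is $O(\exp(-c'\norm{v}^{2/3}))$ for some $c'>0$. By
\eqref{eq:umod}, the function $g(s)=\int e^{u(s-v/\Lambda)}K(v)\,dv$
satisfies
\begin{equation}\label{eq:g}
|g-e^u|\leq(C/\Lambda)\,e^u.
\end{equation}
It is bounded by $e^\Lambda=q^{1/4}$, and its spectrum lies in the ball of
radius $\Lambda$.

On the unit disc $|\Imag\artanh w|<1$. So, by
Lemma~\ref{lem:facts}.\ref{it:pw}, for real $s$ the function
\begin{equation*}
w\mapsto g\bigl(s\,\Lambda^{-1}\artanh w\bigr)=\sum_{k\geq0}c_k(s)w^k
\end{equation*}
is holomorphic on the disc and bounded by $q^{1/4}e^{\norm{s}}$. The same
bound holds for each $c_k(s)$, by Cauchy's estimate. Moreover $c_k$ is a
real polynomial of degree at most $k$. At $w_0=\tanh\Lambda$ the series
equals $g(s)$, and $1-w_0\geq q^{-1/2}$. Thus
$G(z)=\sum_{k\leq q/4}c_k(s)w_0^k$ satisfies
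\begin{equation*}
|G(z)-g(s)|\leq q^{3/4}e^{-\sqrt q/4}e^{\norm{s}}.
\end{equation*}
With \eqref{eq:weight} and \eqref{eq:g}, this proves \eqref{eq:local} for
$C_2=C$ and $\delta=C/\log q$. Lemma~\ref{lem:glue} now gives
\eqref{eq:goal}.
\end{proofof}

\section{Optimality of the Order}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. The systems we use are those
of the next example.

\begin{example}\label{ex:rankone}
Let $0<\epsilon\leq1/2$, and let $\lambda$ be a probability measure on the
curve $\{u\in\R^2:\norm{u}_p=1\}$. Take $U$ with distribution $\lambda$
and, independently, $J$ uniform on $\{1,2\}$. Let $\mu_\lambda$ be the
distribution of
\begin{equation*}
A=2^{1/p}(1-\epsilon)\,Ue_J^\top.
\end{equation*}
Every even continuous function $V$ that is homogeneous of degree $p$
satisfies
\begin{equation*}
E[V(Ax)]=(1-\epsilon)^p\norm{x}_p^p\int V\,d\lambda.
\end{equation*}
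The choice $V=\norm{\cdot}_p^p$ shows that
$\rho_{p,\mu_\lambda}=1-\epsilon$. It also follows that every
polynomial-type Lyapunov function, after scaling, satisfies
\begin{equation}\label{eq:onesided}
V\geq\norm{\cdot}_p^p,\qquad\int V\,d\lambda=(1-\epsilon)^{-p}.
\end{equation}
\end{example}

Condition \eqref{eq:onesided} bounds $V$ from above only on average, so a
lower bound for uniform approximation would not be enough. We take for
$\lambda$ a narrow Cauchy distribution, which turns the average into a
Poisson integral. Controlling a polynomial by its logarithmic integral is
a classical method in Bernstein's weighted approximation
problem~\cite{Koosis}.

\begin{proposition}\label{prop:lower}
Suppose that $p>0$ is not an even integer. There is $a=a(p)\in(0,1/2)$
with the following property. Let $q\geq3$ and $2\leq m\leq q$, and put
\begin{equation*}
h=(a\,\omega_p(q))^{1/p},\qquad F_0(s)=(1+|hs|^p)^{m/p}.
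\end{equation*}
Then no real polynomial $F$ satisfies $F\geq F_0$ on $\R$ and
\begin{equation}\label{eq:logint}
\frac1\pi\int_\R\log\frac{F(s)}{F_0(s)}\,\frac{ds}{1+s^2}\leq2amh^p.
\end{equation}
\end{proposition}
\begin{proof}
Let $a<\min(p,1/2)$ and suppose that $F$ exists. In this proof $C$ and
$\Lambda$ depend only on $p$, and not on $a$. Put
\begin{equation*}
w=\log(F/F_0),\quad\eta=mh^p/p,\quad R=\eta^{-1/(p+2)}.
\end{equation*}
Then $w\geq0$, $\eta\leq a/p<1$, and $R>1$. The right side of
\eqref{eq:logint} equals $2ap\eta$.

First we bound $F$ in the upper half-plane. Let $|x|\leq R$ and $y\geq1$,
and consider the Poisson integral
\begin{equation*}
\Pi(x+iy)=\frac1\pi\int_\R\frac{y\log F(x+t)}{y^2+t^2}\,dt.
\end{equation*}
We have $y/(y^2+t^2)\leq y/(1+t^2)$ and
\begin{equation*}
\log F_0(x+t)\leq2^p\eta|x|^p+(m/p)\log(1+|2ht|^p).
\end{equation*}
The first term on the right is at most $2^p$. Splitting at $|t|=1/h$
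shows that $\int\log(1+|2ht|^p)(1+t^2)^{-1}dt$ is at most $Ch^p$,
$Ch\log(e/h)$, or $Ch$, according as $p<1$, $p=1$, or $p>1$. Since
$h^p\leq\omega_p(q)$, it is at most $C/q$ in all three cases. So
$\log F_0$ contributes at most $Cy$ to $\Pi$.

Next, $1+(x+t)^2\leq2(1+x^2)(1+t^2)$. By \eqref{eq:logint}, $w$
contributes at most $4ap\eta(1+x^2)y\leq Cy$. Thus
$\Pi(x+iy)\leq\Lambda y$ for a constant $\Lambda>0$.

Write $F(z)=c\prod_j(z-z_j)(z-\bar z_j)$ with $c>0$ and $\Imag z_j>0$.
Then $\Pi(z)=\log c+2\sum_j\log|z-\bar z_j|$ for $\Imag z>0$. If
$\Imag z\geq0$, then both $|z-z_j|$ and $|z-\bar z_j|$ are at most
$|z+i-\bar z_j|$. Hence $\log|F(z)|\leq\Pi(z+i)$, and
\begin{equation}\label{eq:growth}
|F(z)|\leq Ce^{\Lambda\Imag z},\quad|z|\leq R,\ \Imag z\geq0.
\end{equation}

Then we integrate $F-1$ against
\begin{equation*}
k(z)=e^{i\Lambda z}(1-iz)^{-M},\qquad M=\lceil2p\rceil+5.
\end{equation*}
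Moving the contour to the upper half-circle and using \eqref{eq:growth},
we obtain
\begin{equation}\label{eq:contour}
\left|\int_{-R}^R(F-1)k\,ds\right|\leq CR^{1-M}\leq C\eta^2.
\end{equation}
On $[-R,R]$ we have $0\leq F-F_0\leq Fw\leq Cw$ by \eqref{eq:growth}. So
\eqref{eq:logint} gives $\int_{-R}^R|F-F_0||k|\,ds\leq Ca\eta$. On the
same interval $\eta|s|^p\leq1$, and Taylor's formula with $m\geq2$ gives
\begin{equation*}
\bigl|F_0(s)-1-\eta|s|^p\bigr|\leq C\eta^2|s|^{2p}.
\end{equation*}
Finally, $\int_\R|s|^{2p}|k|\,ds\leq C$ and
$\int_{|s|>R}|s|^p|k|\,ds\leq C\eta$. Inserting these estimates in
\eqref{eq:contour} and dividing by $\eta$, we find that
$I=\int_\R|s|^pk(s)\,ds$ satisfies
\begin{equation*}
|I|\leq C(a+\eta)\leq Ca.
\end{equation*}

On the other hand, rotating both half-lines to the positive imaginary
axis gives
\begin{equation*}
I=-2\sin\frac{\pi p}{2}\int_0^\infty\frac{y^pe^{-\Lambda y}}{(1+y)^M}\,dy.
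\end{equation*}
This number depends only on $p$, and it is nonzero because $p$ is not
even. For small $a$ we have a contradiction.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}}
We may assume $d=2$. Indeed, padding the matrices with zeros preserves
the $p$-radius, and a Lyapunov function of the padded system restricts to
one of the original system.

Take $a$ and $h$ from Proposition~\ref{prop:lower}, and put
$\epsilon=ah^p=a^2\omega_p(q)$. Let $\lambda$ be the distribution of
$(1,hY)/\norm{(1,hY)}_p$, where $Y$ is a standard Cauchy variable. Choose
finitely supported probability measures $\lambda_n$ on the curve of
Example~\ref{ex:rankone} that converge weakly to $\lambda$. We claim that
some $\mu_{\lambda_n}$ proves the theorem with $c=a^2$.

Otherwise, along a subsequence, there are forms $P_n$ of a common degree
$m\leq q$ such that $P_n^{p/m}$ satisfies \eqref{eq:onesided} for
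$\lambda_n$. Their coefficients are bounded. If they were not, a
normalized subsequence would converge to a nonzero form that vanishes
$\lambda$-almost everywhere, which is impossible since $\lambda$ has no
atoms. So a subsequence converges to a form $P$ such that $P^{p/m}$
satisfies \eqref{eq:onesided} for $\lambda$.

The polynomial $F(s)=P(1,hs)$ then satisfies $F\geq F_0$. By Jensen's
inequality,
\begin{equation*}
E\left[\log\frac{F(Y)}{F_0(Y)}\right]=\int\log P\,d\lambda
\leq-m\log(1-\epsilon)\leq2m\epsilon.
\end{equation*}
This is \eqref{eq:logint}, which contradicts
Proposition~\ref{prop:lower}.
\end{proofof}

\section{Markovian Case}\label{sec:markov}

Let $\{\sigma_k\}$ be a Markov chain on a finite set, with transition
probabilities $p_{ij}$, and let $A_k=M_{\sigma_k}$ for given $d\times d$
matrices $M_i$. With $X_k$ as before, put
\begin{equation*}
\rho_{p,A}=\max_i\limsup_{k\to\infty}
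E\bigl[\norm{X_k}^p\mid\sigma_0=i\bigr]^{1/(pk)}.
\end{equation*}
We now allow one function $V_i=P_i^{p/q}$ for each mode, where the $P_i$
are positive definite forms of degree $q$. Condition \eqref{eq:lyap}
becomes
\begin{equation}\label{eq:markov}
\sum_jp_{ij}V_j(M_ix)\leq\gamma^pV_i(x)\quad\text{for all $i$ and $x$}.
\end{equation}
The bounds are unchanged, and their constants do not depend on the number
of modes.

\begin{theorem}
Let $C$ and $c$ be as in Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\begin{enumerate}
\item If $p>0$, $q\geq2$ is even, and
$\gamma>e^{C\omega_p(q)}\rho_{p,A}$, then \eqref{eq:markov} has a solution
of order $q$.
\item If $d\geq2$, $p>0$ is not an even integer, and $q\geq3$, then there
is a system with $\rho_{p,A}\leq1-c\,\omega_p(q)/2$ for which
\eqref{eq:markov} has no solution of order at most $q$ with $\gamma<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
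For the first claim let $\gamma_0=\gamma e^{-C\omega_p(q)}$ and define
$L^p$-gauges by
\begin{equation*}
N_i(x)^p=\sum_{k\geq0}\gamma_0^{-pk}
E\bigl[\norm{X_kx}_p^p\mid\sigma_0=i\bigr].
\end{equation*}
The Markov property gives
$\sum_jp_{ij}N_j(M_ix)^p\leq\gamma_0^pN_i(x)^p$. Apply
Proposition~\ref{prop:approx} to each $N_i$ and conclude as in the proof
of Theorem~\ref{thm:upper}.

For the second claim let $\mu=\sum_{j\geq1}\pi_j\delta_{M_j}$ be given by
Theorem~\ref{thm:lower}. Add a mode $0$ with $M_0=I$, and set
$p_{0j}=\pi_j$ and $p_{j0}=1$ for $j\geq1$. Then
$\rho_{p,A}=\rho_{p,\mu}^{1/2}\leq1-c\,\omega_p(q)/2$. Two applications of
\eqref{eq:markov} give $\sum_j\pi_jV_0(M_jx)\leq\gamma^{2p}V_0(x)$. So
$V_0$ would be a Lyapunov function for $\Sigma_\mu$ of a kind that
Theorem~\ref{thm:lower} excludes.
\end{proof}

\section{Conclusion}

We showed that, under a finite $p$th moment, $p$th mean stability is
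always certified by a power of a positive definite form, for every real
$p>0$. In each fixed dimension we determined the worst-case degree of the
form up to a constant factor, for independent and for finite Markovian
switching. Two questions remain open. We have not determined the optimal
dependence on the dimension. Also, the number of modes in our lower bound
is allowed to grow with $q$, and we do not know whether a fixed number of
modes forces the same degrees.

\end{document}
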